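# Convergence and divergence of gradient flow for padded convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional layers are usually padded, so that they preserve the size of their input. For linear convolutional networks without padding, the gradient flow is known to converge to a critical point whenever the input data have full rank. We ask whether padding affects this result, and find that it does. Consider $N$ layers, filters of width $2r+1$ and signals of side length $d$. With zero padding, convergence for all such data and all initializations holds exactly when $Nr<d$. With circular padding it holds at every depth for one-dimensional signals, but for images with $d\ge 12r$ exactly when $2Nr<d$. For zero-padded filters of width three and all $N\ge d\ge7$, the filters grow like $t^{1/(N+2)}$ on an open set of data and initializations.

## 1. Introduction

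A convolutional layer needs a rule for the positions at which its filter reaches beyond the signal. The common rules extend the signal by zeros or periodically. They keep the size of the signal fixed and so allow arbitrarily many layers. In the analysis of training, this choice is usually treated as a technicality.

Convergence of training is best understood for linear networks, whose empirical risk is already non-convex. For fully connected linear networks and the square loss, the gradient flow converges to a critical point from every initialization [3, 7]. Linear convolutional networks (LCNs) were described through polynomial multiplication by Kohn, Merkh, Montúfar and Trager [8], and the geometry of their gradient flow was studied in [2].

Diederen, Rauhut and Terstiege [5, Theorem 3.8] proved that the gradient flow of an LCN without padding converges for input data of full rank. They bound each filter by means of the risk and the conserved quantities of the flow, using unique factorization of polynomials. Circular padding is equivalent to no padding as long as the final filter is no longer than the signal [8, Section 2.3]. Circular filters of full width were studied for classification in [6].

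This article asks whether the convergence theorem of [5] survives padding. We are not aware of earlier work on this question. In a deep padded network a product of nonzero layers can vanish, and then no bound of the kind used in [5] exists. We show that convergence persists in one case, for a different reason, and that in the other cases it fails exactly from the depth at which vanishing products appear.

Divergence of weights is known in other models. It follows from non-closedness of the model class for tensors [13] and sparse networks [11]; see also [9]. Local minima at infinity are studied in [7]. Lau [10] obtains divergence at rate $t^{1/3}$ in certain nonlinear networks, where the risk has a nonzero derivative in a reciprocal coordinate. Our negative results rest on these two mechanisms. The work consists in showing that padding alone produces them, with one channel, no activation function and data of full rank.

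### 1.1. Padded linear convolutional networks

A signal is an array $x$ indexed by $[d]^D$, where $[d]=\{1,\dots,d\}$. Images correspond to $D=2$. For $a\in\mathbb Z^D$ define the shift $S_a$ by $(S_ax)_j=x_{j+a}$. With *zero padding*, entries with an index outside $[d]^D$ are zero. With *circular padding*, indices are read modulo $d$.

Fix a filter width $k=2r+1$ with $3\le k\le d$, and a depth $N\ge2$. The filter $w^{(i)}$ of the $i$th layer defines the matrix
$$W^{(i)}=\sum_{a\in\{-r,\dots,r\}^D}w^{(i)}_aS_a .$$
These matrices form a space $\mathcal T$ of dimension $k^D$. All strides are one. With $\vec w=(w^{(1)},\dots,w^{(N)})$, the network is
$$\Pi(\vec w)=W^{(N)}\cdots W^{(1)}.$$
The padding and the numbers $D,d,r,N$ form the *architecture*. Norms are Euclidean or Frobenius norms.

### 1.2. Learning via gradient flow

Given data $X=(x_1,\dots,x_m)$, $Y=(y_1,\dots,y_m)$ and a loss $\ell$, the empirical risk is
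$$\mathcal L(\vec w)=F(\Pi(\vec w)),\qquad F(V)=\sum_{j=1}^m\ell(Vx_j,y_j).$$
For the square loss, $F(V)=\|VX-Y\|^2$. We study the gradient flow
$$\frac{d}{dt}\vec w(t)=-\nabla\mathcal L(\vec w(t)),\qquad \vec w(0)=\vec w_0. \tag{1.1}$$
We call an architecture *convergent* if, for the square loss, the solution of (1.1) converges to a critical point for all data with $XX^\top$ invertible and all $\vec w_0$.

### 1.3. Main results

**Theorem 1.1.**

1. *With circular padding and $D=1$, every architecture is convergent.*
2. *With zero padding and any $D$, an architecture is convergent if and only if $Nr<d$.*
3. *With circular padding, $D\ge2$ and $d\ge12r$, an architecture is convergent if and only if $2Nr<d$.*

For $3\times3$ filters on $32\times32$ images, for example, convergence is guaranteed precisely up to depth $31$ with zero padding and up to depth $15$ with circular padding. The positive statements hold for all the losses treated in [5], and part 1 extends to polynomial filters on undirected graphs; see Theorem 3.2.

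The divergent trajectories in Theorem 1.1 are built from special data. For zero-padded filters of width three, the most common choice, we show that no genericity assumption removes them.

**Theorem 1.2.** *Consider zero padding, $k=3$, any $D$, any $N\ge d\ge7$ and the square loss. For every $X^*$ with $X^*(X^*)^\top$ invertible there are $Y^*$ and $\vec w_0^*$ with the following property. For all $(X,Y,\vec w_0)$ in a neighborhood of $(X^*,Y^*,\vec w_0^*)$, there are $c,C>0$ such that*
$$c\,t^{1/(N+2)}\le\|\vec w(t)\|\le C\,t^{1/(N+2)}\qquad\text{for all large }t.$$

The network $\Pi(\vec w(t))$ itself stays bounded. Its layers become large and almost annihilate each other.

For Theorem 1.1(1) we do not establish boundedness first. We prove a Łojasiewicz inequality that holds uniformly on an unbounded set, and deduce that trajectories have finite length. For Theorem 1.2 we construct coordinates at infinity from the Cayley–Hamilton theorem and trap the flow in them.

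### 1.4. Structure of the paper

Section 2 contains the algebraic statements about products of padded convolutions. Section 3 applies them to the gradient flow. One matrix computation is deferred to the appendix.

## 2. Padded convolutions and their products

### 2.1. Vanishing products

Below the thresholds of Theorem 1.1, the network controls its filters.

**Lemma 2.1.** *Assume zero padding and $Nr<d$, or circular padding and $2Nr<d$. Then there is a constant $C$ such that $\prod_i\|w^{(i)}\|\le C\|\Pi(\vec w)\|$ for all $\vec w$.*

*Proof.* By multilinearity and compactness of a product of spheres, it suffices to show that $\Pi(\vec w)\ne0$ if all filters are nonzero. Let $a_i$ be the lexicographically largest element of the support of $w^{(i)}$, and let $a=\sum_ia_i$. No other choice of one element from each support has sum $a$. In the circular case this remains true modulo $d$, since all sums lie in $[-Nr,Nr]^D$.

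Hence the $(j,j+a)$ entry of $\Pi(\vec w)$ is $\prod_iw^{(i)}_{a_i}\neq0$. For zero padding this requires that $j,\ j+a_N,\ j+a_N+a_{N-1},\dots,j+a$ all lie in $[d]^D$. These points differ by at most $Nr\le d-1$ in each coordinate, so such a $j$ exists. ∎

Both thresholds are sharp. For zero padding, $S_{re_1}^N=0$ if $Nr\ge d$. For circular padding we use the Fourier transform.

Let $\Omega$ be the set of $d$th roots of unity. The eigenvalues of $\sum_aw_aS_a$ are the values on $\Omega^D$ of its *symbol*, the Laurent polynomial $\sum_aw_ax^a$. For a finite set $B\subset\mathbb C^D$ closed under conjugation, let $\mathcal H(B)$ be the real algebra of functions $v:B\to\mathbb C$ with $v(\bar x)=\overline{v(x)}$. It has dimension $|B|$. Symbols identify the algebra of real circular convolutions with $\mathcal H(\Omega^D)$.

The set $\Omega$ splits into $\lceil d/2\rceil$ conjugation-invariant sets of size at most two. Grouping these, we obtain a partition into $n=\lceil d/(2r)\rceil$ conjugation-invariant sets, together with symbols of filters of width $k$:
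$$\Omega=Z_1\cup\dots\cup Z_n,\qquad |Z_i|\le2r,\qquad f_i(x)=x^{-r}\prod_{\xi\in Z_i}(x-\xi). \tag{2.1}$$
Since $f_1\cdots f_n$ vanishes on $\Omega$, nonzero layers can have product zero if $2Nr\ge d$.

### 2.2. Limits of networks that are not networks

**Lemma 2.2.** *Assume zero padding, and let $P=S_{re_1}$ and $n=\lceil d/r\rceil$. The matrix*
$$V=P^{n-1}P^\top+2P^\top P^{n-1}$$
*is a limit of products $(b_nP+c_nP^\top)\cdots(b_1P+c_1P^\top)$ with real coefficients, but is not such a product.*

*Proof.* Note that $n\ge3$ because $d>2r$. Since $P^n=0$,
$$V=\lim_{\varepsilon\to0}\varepsilon^{-1}(P+2\varepsilon P^\top)P^{n-2}(P+\varepsilon P^\top).$$

Suppose that $V$ is a product of the stated form. The coordinates $(1+jr,1,\dots,1)$, $0\le j<n$, span a subspace invariant under $P$ and $P^\top$, and we restrict to it. There $P$ is the $n\times n$ shift matrix, and the only nonzero entries of $V$ are $V_{1,n-1}=1$ and $V_{2,n}=2$. Thus no diagonal of $V$ is a nonzero multiple of a nonzero $0/1$ vector.

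A word of length $n$ in $P,P^\top$ with $q$ letters $P^\top$ is a $0/1$ matrix supported on the diagonal with offset $n-2q$. It is nonzero if $0<q<n$, because the corresponding walk then visits at most $n$ sites.

Expand the product into words. Among the words with nonzero coefficient, exactly one maximizes $q$. If some $c_i$ vanishes, this word has $q<n$. For $q=0$ the product is zero. For $q>0$ this word alone determines a diagonal of $V$. Both are impossible, so all $c_i\ne0$. Exchanging the roles of $P$ and $P^\top$ shows that all $b_i\ne0$.

If $n$ is even, the $i$th factor has determinant $(-b_ic_i)^{n/2}\ne0$, whereas $V$ has rank $2<n$. If $n$ is odd, the row vector $z=(1,0,\rho,0,\rho^2,\dots)$ with $\rho=-b_n/c_n$ annihilates the leftmost factor, whereas $(zV)_{n-1}=1$. ∎

For circular padding in two dimensions, the obstruction is that a symbol with many zeros on $\Omega^2$ is determined by them up to a scalar.

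**Lemma 2.3.** *Let $D=2$, $d\ge12r$ and $n=\lceil d/(2r)\rceil$, and let $\nu_1,\dots,\nu_n$ be positive integers. The set of products $p_1^{\nu_1}\cdots p_n^{\nu_n}$ of symbols of $k\times k$ filters is not closed in $\mathcal H(\Omega^2)$.*

*Proof.* With the notation (2.1), let $B=\bigcup_iZ_i\times Z_i$. We extend the elements of $\mathcal H(B)$ by zero. By the Cauchy–Schwarz inequality,
$$2rd\ge|B|\ge\frac{d^2}{n}>\frac{2rd^2}{d+2r}>20r^2. \tag{2.2}$$

Take $p_i=f_i(x)f_i(y)+\varepsilon^{1/\nu_i}u_i(x,y)$ with symbols $u_i$. As $\varepsilon\downarrow0$, the function $\varepsilon^{-1}\prod_ip_i^{\nu_i}$ tends to zero outside $B$. On $Z_i\times Z_i$ it tends to
$$u_i^{\nu_i}\prod_{j\ne i}\big(f_j(x)f_j(y)\big)^{\nu_j}.$$
By interpolation, $u_i$ restricts to an arbitrary element of $\mathcal H(Z_i\times Z_i)$. The limits therefore contain a nonempty open subset of $\mathcal H(B)$ consisting of functions with support exactly $B$. We show that the products with this support form a null set in $\mathcal H(B)$.

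Consider such a product, and let $O_i\subset\Omega^2$ be the zero set of $p_i$. Since $B$ meets every row and every column of $\Omega^2$, the set $O_i$ has at most $2r$ points in each of them. Put $\Delta_i=2rd-|O_i|\ge0$. The sets $O_i$ cover $\Omega^2\setminus B$, so
$$\sum_i\Delta_i\le d(2rn-d)+|B|\le(4r-1)d. \tag{2.3}$$

Let $\Lambda_i$ be the space of symbols of $k\times k$ filters that vanish on $O_i$. If $O_i$ has $2r-\delta_\xi$ points in the row $x=\xi$, then the polynomials $q(\xi,\cdot)$, $q\in\Lambda_i$, lie in a complex space of dimension $1+\delta_\xi$. A symbol, even with complex coefficients, is determined by any $k$ rows. Since $\sum_\xi\delta_\xi=\Delta_i$, choosing the $k$ rows with smallest $\delta_\xi$ gives
$$\dim\Lambda_i\le k+k\Delta_i/d. \tag{2.4}$$

Suppose that $\Delta_i<d-4r$, so that more than $4r$ rows have $\delta_\xi=0$. For $q\in\Lambda_i$, the expression
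$$q(x,y)p_i(x,y')-q(x,y')p_i(x,y)$$
vanishes identically in $y,y'$ for each of these values $x=\xi$. Its exponents in $x$ lie in $[-2r,2r]$, so it is zero. Hence $q/p_i$ does not depend on $y$. The same argument for columns shows that $\dim\Lambda_i=1$.

Otherwise $\Delta_i\ge d-4r\ge2d/3$, and we use (2.4). In both cases $\dim\Lambda_i-1\le(5r+1)\Delta_i/d$. By (2.2) and (2.3), the products with given zero sets $O_1,\dots,O_n$ lie in a smooth image of a manifold of dimension
$$1+\sum_i(\dim\Lambda_i-1)\le20r^2-r<|B|.$$
There are finitely many choices of zero sets, and the claim follows. ∎

### 2.3. Auxiliary statements about filters of width three

In this subsection we assume zero padding, $k=3$ and $d\ge7$. Let $\mathcal U$ be the span of all products of two elements of $\mathcal T$. Let $\mathcal T_0\subset\mathcal T$ be the span of the shifts other than $S_0=I$.

The following proposition provides coordinates at infinity for $d$ layers. It is proved in the appendix.

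**Proposition 2.4.** *There are analytic maps $W_i(\sigma,u)\in\mathcal T$, $i\in[d]$, of two vector variables with $d(3^D-1)$ components in total, and a vector $u_0$, with the following properties. We have $W_i(0,0)\ne0$ and $W_d(\sigma,0)\cdots W_1(\sigma,0)=0$ for all $\sigma$. Hence*
$$\Phi(\sigma,u,\varepsilon)=\varepsilon^{-1}W_d(\sigma,\varepsilon u)\cdots W_1(\sigma,\varepsilon u)$$
*extends analytically to $\varepsilon=0$. Its value $\Phi_0$ and its derivative $\Phi'$ at $(0,u_0,0)$ satisfy:*

1. *$\Phi'$ is injective;*
2. *if $U\in\mathcal U$ and $U\Phi_0$ lies in the range of $\Phi'$, then $U\in\mathbb RI$.*

Since $\Phi(\sigma,u,0)$ is linear in $u$, we always have
$$\Phi_0=\Phi'(0,u_0,0), \tag{2.5}$$
where the right side is the linear map $\Phi'$ applied to the vector $(0,u_0,0)$.

The next lemma will keep the other $N-d$ layers close to multiples of the identity. The effect is analogous to the critical points with repeated filters found in [8].

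**Lemma 2.5.** *There is a linear functional $\psi$ on $\mathcal U$ that vanishes on $\mathcal T$ and for which $(H,H')\mapsto\psi(HH')$ is symmetric and positive definite on $\mathcal T_0$.*

*Proof.* Let $j=(3,\dots,3)$ and $\Lambda=3^D$, and let $a,b$ range over the nonzero elements of $\{-1,0,1\}^D$. Set
$$\psi(U)=\sum_a\Lambda^{4\|a\|^2}U_{j,j+2a}.$$
This vanishes on $\mathcal T$. Moreover, $\psi(S_aS_b)$ equals $\Lambda^{\|a+b\|^2}$ if $a+b\in2\mathbb Z^D\setminus\{0\}$, and is zero otherwise.

Divide the $(a,b)$ entry of this symmetric matrix by $\Lambda^{2\|a\|^2}\Lambda^{2\|b\|^2}$. The diagonal entries become $1$, and the others lie between $0$ and $\Lambda^{-\|a-b\|^2}\le3^{-D}$. The resulting matrix is strictly diagonally dominant, hence positive definite. ∎

## 3. Gradient flows for training padded networks

We call a function $F$ on matrices *admissible* if it is real analytic and $F(V)\to\infty$ as $\|V\|\to\infty$. If $XX^\top$ is invertible, this holds for the square loss and for the other losses of [5]: the $\ell_p$ loss with even $p$, the pseudo-Huber loss, the generalized Huber loss and the log-cosh loss.

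### 3.1. Łojasiewicz' gradient inequality

We use the following classical result; see [12] and [1, Theorem 2.2].

**Theorem 3.1.** *Let $\varphi$ be real analytic on a Euclidean space. For every point $z$ there are $C>0$ and $\mu\in(0,1)$ such that $|\varphi-\varphi(z)|^\mu\le C\|\nabla\varphi\|$ near $z$. A solution of $\dot z=-\nabla\varphi(z)$ on $[0,\infty)$ either converges to a critical point or tends to infinity in norm.*

A finite covering gives a uniform version. For a compact set and a level $b\in\mathbb R$, there are $C,\eta>0$ and $\mu\in(0,1)$ such that on this set
$$|\varphi-b|^\mu\le C\|\nabla\varphi\|\qquad\text{wherever }|\varphi-b|<\eta. \tag{3.1}$$

Let $F$ be admissible. Along (1.1) the risk decreases at rate $\|\nabla\mathcal L\|^2$. Hence $\Pi(\vec w(t))$ is bounded and $\|\nabla\mathcal L\|^2$ is integrable. By the Cauchy–Schwarz inequality, the flow exists for all $t\ge0$, and
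$$\int_0^t\|\nabla\mathcal L(\vec w(s))\|\,ds=o(\sqrt t),\qquad\|\vec w(t)\|=o(\sqrt t). \tag{3.2}$$

Since $\Pi$ is multilinear, $\langle w^{(i)},\nabla_{w^{(i)}}\mathcal L\rangle$ does not depend on $i$. As in [8, Proposition 5.13], it follows that
$$\delta_{ij}=\|w^{(i)}\|^2-\|w^{(j)}\|^2\quad\text{is constant along the flow.} \tag{3.3}$$

### 3.2. Convergence of the gradient flow

**Theorem 3.2.** *Let $F$ be admissible. The gradient flow of $\mathcal L=F\circ\Pi$ converges to a critical point from every initialization in each of the following cases.*

1. *The assumptions of Lemma 2.1 hold.*
2. *The network is $\Pi(\vec w)=p_N(A)\cdots p_1(A)$, where $A$ is a real matrix that is diagonalizable over $\mathbb C$, and $p_i(x)=\sum_{a=0}^{k_i-1}w_a^{(i)}x^a$ with arbitrary widths $k_i$.*

In the second case there may be filters of norm one with $\Pi(\vec w)=0$. The risk and all $\delta_{ij}$ are then constant on the ray through $\vec w$, so they do not bound the filters. We replace such a bound by a lower bound on the gradient.

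For this subsection let $\Omega$ be the set of eigenvalues of $A$. The map $p(A)\mapsto p|_\Omega$ is an isomorphism from $\mathbb R[A]$ onto $\mathcal H(\Omega)$. Hence
$$\mathcal L(\vec w)=f(v),\qquad v(\omega)=\prod_ip_i(\omega),$$
with $f$ analytic on $\mathcal H(\Omega)$. Write the derivative of $f$ at $v$ as $h\mapsto\sum_\omega g(\omega)h(\omega)$ with $g\in\mathcal H(\Omega)$.

**Lemma 3.3.** *For every $C_0$ there are $c,R_0>0$ such that*
$$\|\nabla\mathcal L(\vec w)\|\ge c\max_{\omega\in\Omega}|g(\omega)|\,|v(\omega)|^{1-1/N}$$
*whenever $\|\vec w\|\ge R_0$, $\|v\|\le C_0$ and $|\delta_{ij}|\le C_0$ for all $i,j$.*

*Proof.* Put $b_i(\omega)=g(\omega)\prod_{j\ne i}p_j(\omega)$ and $M=\max_{i,\omega}|b_i(\omega)|$. Then
$$\nabla_{w^{(i)}}\mathcal L=\sum_{\omega\in\Omega}b_i(\omega)\,(1,\omega,\dots,\omega^{k_i-1}). \tag{3.4}$$
The geometric mean of $|b_1(\omega)|,\dots,|b_N(\omega)|$ is $|g(\omega)||v(\omega)|^{1-1/N}$. It therefore suffices to prove $\|\nabla\mathcal L\|\ge cM$.

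If this fails for all $c$ and $R_0$, there is a sequence obeying the bounds by $C_0$ with $\|\vec w\|\to\infty$, $M>0$ and $\|\nabla\mathcal L\|=o(M)$. Along a subsequence, $p_i/\|\vec w\|\to q_i$ for each $i$. Since the $\delta_{ij}$ are bounded, all $q_i$ are nonzero. The zero set $O_i\subset\Omega$ of $q_i$ thus has fewer than $k_i$ elements. Since $v$ is bounded, these sets cover $\Omega$.

For $\omega\notin O_i$, choose $j$ with $\omega\in O_j$. Then
$$b_i(\omega)=b_j(\omega)\frac{p_j(\omega)}{p_i(\omega)}=o(M).$$
Hence the part of the sum (3.4) over $\omega\in O_i$ is also $o(M)$. The vectors in this part are fixed, and they are linearly independent by Vandermonde's determinant. So $b_i(\omega)=o(M)$ for $\omega\in O_i$ as well. This contradicts the definition of $M$. ∎

*Proof of Theorem 3.2.* In the first case, Lemma 2.1 shows that $\min_i\|w^{(i)}(t)\|$ is bounded. By (3.3) all filters are bounded, and Theorem 3.1 applies.

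In the second case, the trajectory satisfies the bounds in Lemma 3.3 for some $C_0$. Let $b=\lim_{t\to\infty}\mathcal L(\vec w(t))$. Every $v\in\mathcal H(\Omega)$ can be written as $v=sz^N$ with $s,z\in\mathcal H(\Omega)$, where $s$ takes the values $\pm1$. Along the trajectory, $z$ stays in a compact set. The finitely many analytic functions $f_s(z)=f(sz^N)$ satisfy
$$\|\nabla f_s(z)\|\le C\max_\omega|g(\omega)|\,|v(\omega)|^{1-1/N}.$$

At times when $\|\vec w\|\ge R_0$, we apply (3.1) to the functions $f_s$ and use Lemma 3.3. At the other times we apply (3.1) to $\mathcal L$ on the ball of radius $R_0$. Taking the largest of the exponents and constants gives
$$(\mathcal L(\vec w(t))-b)^\mu\le C\|\nabla\mathcal L(\vec w(t))\|\qquad\text{for all large }t.$$

If the risk reaches $b$, the trajectory is constant from then on. Otherwise, for large $t$,
$$-\frac d{dt}(\mathcal L-b)^{1-\mu}=(1-\mu)\frac{\|\nabla\mathcal L\|^2}{(\mathcal L-b)^{\mu}}\ge\frac{1-\mu}C\Big\|\frac{d\vec w}{dt}\Big\|.$$
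The trajectory thus has finite length and converges. Its limit is an equilibrium of (1.1). ∎

### 3.3. Divergence of the gradient flow

We pass from non-closedness to divergence by a standard argument; compare [7, 9].

**Lemma 3.4.** *Let $\mathcal L=\|\Pi-V\|^2$, and let $\mathcal S$ be a linear subspace of the parameter space with $\nabla\mathcal L(\mathcal S)\subset\mathcal S$. If $V\in\overline{\Pi(\mathcal S)}\setminus\Pi(\mathcal S)$, then $\|\vec w(t)\|\to\infty$ for all $\vec w_0$ in a nonempty relatively open subset of $\mathcal S$.*

*Proof.* The polynomial $\mathcal L$ has finitely many critical values, by the semialgebraic Sard theorem [4]. Choose $\eta>0$ smaller than all the positive ones. The set $\mathcal S\cap\{\mathcal L<\eta\}$ is nonempty, and a trajectory starting there stays in $\mathcal S$. A limit of this trajectory would be a critical point in $\mathcal S$ with risk zero, which does not exist. Theorem 3.1 gives the claim. ∎

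*Proof of Theorem 1.1.* Part 1 is the second case of Theorem 3.2, with $A=S_1$ and with $F$ replaced by $V\mapsto F(A^{-Nr}V)$. The sufficiency in parts 2 and 3 is the first case. For necessity we take $X=I$ and $Y=V$, with $V$ chosen below. Then
$$\frac{\partial\mathcal L}{\partial w_a^{(i)}}=2\big\langle\Pi(\vec w)-V,\ W^{(N)}\cdots W^{(i+1)}S_aW^{(i-1)}\cdots W^{(1)}\big\rangle. \tag{3.5}$$

*Zero padding with $Nr\ge d$.* Take $n\le N$, $P$ and $V$ from Lemma 2.2. Define $\mathcal S$ by $W^{(i)}\in\operatorname{span}\{P,P^\top\}$ for $i\le n$ and $W^{(i)}\in\mathbb RI$ for $i>n$.

Say that a matrix has degree $a$ if its $(j,l)$ entry vanishes unless $l-j\in a+2r\mathbb Ze_1$. Degrees add under multiplication, and matrices of incongruent degrees are orthogonal. The space $\mathcal S$ consists exactly of the tuples whose first $n$ layers have degree $re_1$ and whose other layers have degree $0$. On $\mathcal S$, the matrix $\Pi(\vec w)-V$ has degree $nre_1$. So (3.5) vanishes unless $a$ is congruent to the degree prescribed for layer $i$. Thus $\nabla\mathcal L(\mathcal S)\subset\mathcal S$, and Lemmas 2.2 and 3.4 apply.

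*Circular padding with $2Nr\ge d$.* Here $n=\lceil d/(2r)\rceil\le N$. Define $\mathcal S$ by requiring that all filters be supported on $\mathbb Z^2\times\{0\}$ and that $w^{(n)}=\dots=w^{(N)}$. Lemma 2.3 with exponents $1,\dots,1,N-n+1$ provides a matrix $V\in\overline{\Pi(\mathcal S)}\setminus\Pi(\mathcal S)$.

Write $a=(a',a'')\in\mathbb Z^2\times\mathbb Z^{D-2}$. On $\mathcal S$, the expression (3.5) contains the factor $\operatorname{tr}S_{a''}$, which vanishes for $a''\ne0$. Since circular layers commute, equal layers have equal gradients. Again Lemma 3.4 applies. ∎

Stride one is needed in Theorem 1.1(1). On circular signals of length four, apply a filter $(a,b,c)$ with stride two and then a filter $(e,f)$. The final filter is
$$(ea+fc,\ eb,\ ec+fa,\ fb).$$
It tends to $(1,1,1,-1)$ for $a=c=1/(2\varepsilon)$, $b=1$ and $(e,f)=(\varepsilon+1,\varepsilon-1)$. It never equals this vector: the second and fourth entries would force $e+f=0$, and then the first and third would sum to zero. Lemma 3.4, with $\mathcal S$ the whole space, gives divergent trajectories.

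*Proof of Theorem 1.2.* Let $M=N-d\ge0$. With $\Phi$ from Proposition 2.4 and $H=(H_1,\dots,H_M)\in\mathcal T_0^M$, put $\theta=(\sigma,u,H,\varepsilon)$ and $\theta_0=(0,u_0,0,0)$. Define
$$\Psi(\theta)=(I+H_M)\cdots(I+H_1)\,\Phi(\sigma,u,\varepsilon),\qquad h(\theta)=\|\Psi(\theta)X-Y\|^2 .$$

**Step 1: Choice of the data.** With $\psi$ from Lemma 2.5, choose a linear functional $\phi$ on matrices such that
$$\phi\big(\Phi'(\dot\sigma,\dot u,\dot\varepsilon)+U\Phi_0\big)=\dot\varepsilon-\psi(U)\qquad\text{for all }\dot\sigma,\dot u,\dot\varepsilon\text{ and all }U\in\mathcal U.$$
This prescription is consistent. If the argument on the left vanishes, Proposition 2.4 and (2.5) give $U\in\mathbb RI$ and $\dot\varepsilon=0$, so the right side vanishes too.

Let $X=X^*$. Since $XX^\top$ is invertible, there is a matrix $V_\phi$ with $\phi(V)=\langle VX,V_\phi X\rangle$ for all $V$. For $\tau>0$ take $Y=(\Phi_0-\frac\tau2V_\phi)X$. Then
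$$h(\theta)=\|(\Psi(\theta)-\Phi_0)X\|^2+\tau\phi(\Psi(\theta))+\text{const}.$$
At $\theta_0$ we have $\partial_\varepsilon h=\tau$, and all other first derivatives vanish.

On the hyperplane $\varepsilon=0$, the quadratic Taylor term of $h$ at $\theta_0$ is $q_0+\tau q_1$. Here $q_1$ is the quadratic term of $\phi\circ\Psi$, and
$$q_0=\Big\|\Big(\Phi'(\dot\sigma,\dot u,0)+\sum_jH_j\Phi_0\Big)X\Big\|^2 .$$
By Proposition 2.4, the kernel of $q_0$ is given by $\dot\sigma=0$, $\dot u=0$ and $\sum_jH_j=0$. On this kernel, Lemma 2.5 shows that
$$q_1=-\sum_{i>j}\psi(H_iH_j)=\frac12\sum_j\psi(H_j^2)$$
is positive definite. By compactness of the unit sphere, $q_0+\tau q_1$ is positive definite for small $\tau>0$. We fix such a $\tau$ and call the resulting labels $Y^*$.

Consider the half ball $Q=\{\|\theta-\theta_0\|\le\rho,\ \varepsilon\ge0\}$ and its spherical boundary $\Sigma=\{\theta\in Q:\|\theta-\theta_0\|=\rho\}$. For small $\rho$ we have $\partial_\varepsilon h>0$ on $Q$, and $\theta_0$ is the strict minimum of $h$ on $Q\cap\{\varepsilon=0\}$. It is therefore the strict minimum on $Q$. Thus there is a number $b$ with
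$$\min_Q\partial_\varepsilon h>0,\qquad h(\theta_0)<b<\min_\Sigma h. \tag{3.6}$$
These inequalities persist for all $(X,Y)$ near $(X^*,Y^*)$. We also take $\rho$ so small that on $Q$ no $W_i(\sigma,\varepsilon u)$ vanishes and the immersion $\Phi$ has a smooth left inverse.

**Step 2: A chart of the parameter space.** For $\kappa\in(0,\infty)^N$ put $\varepsilon=(\kappa_1\cdots\kappa_N)^{-1}$. On the open set of all $(\sigma,u,H,\kappa)$ for which $\theta$ lies in the interior of $Q$, define $\vec w$ by
$$W^{(i)}=\kappa_iW_i(\sigma,\varepsilon u)\quad(i\le d),\qquad W^{(d+j)}=\kappa_{d+j}(I+H_j)\quad(j\le M). \tag{3.7}$$
Then $\Pi(\vec w)=\Psi(\theta)$ and $\mathcal L(\vec w)=h(\theta)$.

The map (3.7) has a smooth left inverse. The last $M$ layers determine $\kappa_{d+j}$ and $H_j$. The identity
$$\kappa_{d+1}\cdots\kappa_N\,W^{(d)}\cdots W^{(1)}=\Phi(\sigma,u,\varepsilon)$$
then determines $(\sigma,u,\varepsilon)$, and the norms of the first $d$ layers determine $\kappa_1,\dots,\kappa_d$. Source and target both have dimension $3^DN$. Hence (3.7) is a diffeomorphism onto an open set $\mathcal O$. Since $\partial_\varepsilon h>0$, the set $\mathcal O$ contains no critical point of $\mathcal L$.

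**Step 3: The flow is trapped.** We claim that $\mathcal A=\mathcal O\cap\{\mathcal L\le b\}$ is closed in the parameter space. Along a bounded sequence in $\mathcal A$, the $\kappa_i$ are bounded above, so $\varepsilon$ stays away from zero. Since $\varepsilon\le\rho$, the $\kappa_i$ also stay away from zero. By (3.6), $\theta$ stays away from $\Sigma$. A subsequence therefore converges within the chart, which proves the claim.

Since $\mathcal O$ is open and the risk decreases, a trajectory starting in $\mathcal A$ remains there. It cannot converge, because $\mathcal A$ is closed and has no critical point. By Theorem 3.1, $R(t)=\|\vec w(t)\|\to\infty$.

By (3.6) there is a point $\vec w_0^*\in\mathcal O$ with $\mathcal L(\vec w_0^*)<b$. This condition is open in $(X,Y,\vec w_0)$, so divergence holds on a neighborhood of $(X^*,Y^*,\vec w_0^*)$.

**Step 4: The rate.** By (3.3), every filter has norm comparable to $R$ for large $t$. Hence $\kappa_i\asymp R$ and $\varepsilon\asymp R^{-N}$.

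Multiplying $\vec w$ by a number $s$ close to $1$ replaces $(u,\kappa,\varepsilon)$ by $(s^Nu,s\kappa,s^{-N}\varepsilon)$. Differentiation at $s=1$ gives
$$\langle\vec w,\nabla\mathcal L\rangle=N\big(\langle u,\nabla_uh\rangle-\varepsilon\,\partial_\varepsilon h\big).$$
By (3.7), $\partial\vec w/\partial u=O(\varepsilon R)$. The chain rule thus gives $\nabla_uh=O(\varepsilon R\|\nabla\mathcal L\|)$, and
$$\frac d{dt}R^{N+2}=-(N+2)R^N\langle\vec w,\nabla\mathcal L\rangle=N(N+2)R^N\varepsilon\,\partial_\varepsilon h+O(R\|\nabla\mathcal L\|).$$
For large $t$ the first term on the right lies between two positive constants. By (3.2), the integral of the second term up to time $t$ is $o(t)$. Therefore $R^{N+2}\asymp t$. ∎

Some questions remain open. We have not proved necessity in Theorem 1.1(3) for $k<d<12r$. We also do not know whether divergence occurs on an open set of data at every depth above the threshold for wider filters or for circular padding. Finally, the set $\mathcal O$ consists of large filters, and our argument does not say how often a standard random initialization leads to divergence.

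## Appendix

### A.1. Proof of Proposition 2.4 for $D=1$

Let $T=S_1+S_{-1}$, $K=S_1-S_{-1}$, $E=\operatorname{diag}(1,\dots,d)$ and $P_j=e_je_j^\top$. Then $I,T,K$ is a basis of $\mathcal T$. Direct multiplication gives
$$TE-ET=K,\qquad TK-KT=2(P_d-P_1),\qquad K^2=T^2-4I+2(P_1+P_d).$$

The matrix $T$ has the distinct eigenvalues $\lambda_j=2\cos\frac{j\pi}{d+1}$, with orthonormal eigenvectors $q_j$ proportional to $\big(\sin\frac{nj\pi}{d+1}\big)_{n\in[d]}$. The first component of $q_j$ is nonzero, and its last component is $(-1)^{j+1}$ times the first.

From now on, matrix entries refer to the basis $q_1,\dots,q_d$. We have $K_{jj}=0$ by skew-symmetry. For $j\ne l$ the three identities show that
$$K_{jl}\ne0\iff E_{jl}\ne0\iff(K^2)_{jl}=0\iff j-l\text{ is odd}. \tag{A.1}$$

For $\sigma\in\mathbb R$ and $u=(\alpha,\beta)\in\mathbb R^d\times\mathbb R^d$ with $\beta_1=0$, set
$$W_i(\sigma,u)=e^{-\sigma E}\big(T-\lambda_iI+\alpha_iI+\beta_iK\big)e^{\sigma E}.$$
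The conjugation multiplies $S_{\pm1}$ by $e^{\pm\sigma}$, so $W_i\in\mathcal T$. There are $2d$ variables, and the product vanishes for $u=0$ by the Cayley–Hamilton theorem. Let $u_0=(\alpha^0,\beta^0)$ have $\alpha^0_1=\alpha^0_2=\alpha^0_3=\beta^0_d=1$ and all other components zero.

Put $A_i=\prod_{n>i}(T-\lambda_nI)$ and $B_i=\prod_{n<i}(T-\lambda_nI)$. Let $\Phi_1$ be the derivative of $\Phi$ with respect to $\varepsilon$ at $(0,u_0,0)$. Then
$$\Phi'(\dot\sigma,\dot u,\dot\varepsilon)=J+\dot\sigma(\Phi_0E-E\Phi_0)+\dot\varepsilon\Phi_1,\qquad J=\sum_iA_i(\dot\alpha_iI+\dot\beta_iK)B_i .$$
The $(j,l)$ entry of the $i$th summand vanishes unless $j\le i\le l$. In particular, $J$ is upper triangular.

We read off the columns of $\Phi_0$ and $\Phi_1$ from
$$\Phi(0,u_0,\varepsilon)q_l=\varepsilon^{-1}\Big(\prod_{i<d}(\lambda_l-\lambda_i+\varepsilon\alpha_i^0)\Big)\big((\lambda_l-\lambda_d)I+\varepsilon K\big)q_l .$$
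With nonzero constants $c_l$, they satisfy
$$\begin{aligned}
&\Phi_0q_l=c_l(\lambda_l-\lambda_d)q_l,\qquad \Phi_1q_l\in c_lKq_l+\mathbb Rq_l&&(l\le3),\\
&\Phi_0q_l=\Phi_1q_l=0&&(3<l<d),\\
&\Phi_0q_d=c_dKq_d .
\end{aligned} \tag{A.2}$$

Modulo $\mathbb RI$, every element of $\mathcal U$ has the form
$$U=t_1T+t_2T^2+t_3K^2+t_4K+t_5TK+t_6KT.$$
By (2.5), both assertions follow if the equation $\Phi'(\dot\sigma,\dot u,\dot\varepsilon)+U\Phi_0=0$ forces $\dot\sigma,\dot u,\dot\varepsilon$ and $t_1,\dots,t_6$ to vanish. We examine its entries, using (A.1) and (A.2).

*The entry $(d-1,d-3)$.* Since $d-3>3$, it equals $\dot\sigma c_dK_{d-1,d}E_{d,d-3}$. Hence $\dot\sigma=0$.

*The entries $(j,l)$ with $l\le3$ and $j>l$.* They now give $(\lambda_l-\lambda_d)U_{jl}+\dot\varepsilon K_{jl}=0$. The entry $(3,1)$ yields $t_3=0$. For odd $j-l$ we obtain
$$(\lambda_l-\lambda_d)(t_4+t_5\lambda_j+t_6\lambda_l)+\dot\varepsilon=0.$$
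Comparing $(2,1)$ and $(4,1)$ gives $t_5=0$. By the entries $(2,1)$, $(3,2)$ and $(4,3)$, the polynomial $(\lambda-\lambda_d)(t_4+t_6\lambda)+\dot\varepsilon$ has three distinct zeros. Therefore $\dot\varepsilon=t_4=t_6=0$. The remaining equation is
$$J+(t_1T+t_2T^2)\Phi_0=0.$$

*The entries $(j,j+1)$ with $j\le d-2$.* They equal
$$(\dot\beta_j-\dot\beta_{j+1})\,K_{j,j+1}\prod_{n>j}(\lambda_j-\lambda_n)\prod_{n<j}(\lambda_{j+1}-\lambda_n).$$
Since $\dot\beta_1=0$, we get $\dot\beta_j=0$ for all $j<d$.

*The entries $(j,d)$ with $j<d$.* They now equal $c_dK_{jd}(\dot\beta_d+t_1\lambda_j+t_2\lambda_j^2)$. Taking $j=d-1,d-3,d-5$ gives $\dot\beta_d=t_1=t_2=0$.

*The diagonal.* The only nonzero entry of $A_iB_i$ is at $(i,i)$. Hence $\dot\alpha=0$. ∎

### A.2. Proof of Proposition 2.4 for $D\ge2$

We use induction on $D$. A hat marks the objects of Section A.1, and a tilde those in dimension $D-1$. Thus $\mathcal T=\widehat{\mathcal T}\otimes\widetilde{\mathcal T}$ and $\mathcal U=\widehat{\mathcal U}\otimes\widetilde{\mathcal U}$. Let $\mathcal C_0$ be a complement of $\mathbb RI$ in $\widetilde{\mathcal U}$.

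By the induction hypothesis, $(I+U)\widetilde\Phi$ is an immersion as a function of $U\in\mathcal C_0$ and the variables of $\widetilde\Phi$, at $U=0$ and $(0,\tilde u_0,0)$. This remains true at $(0,\tilde u_0,\varepsilon_0)$ for a small $\varepsilon_0\ne0$. Set
$$G_i=\widetilde W_i(0,\varepsilon_0\tilde u_0),\qquad G=G_d\cdots G_1.$$
Let $\mathcal C_i$ be a complement of $\mathbb RG_i$ in $\widetilde{\mathcal T}$. Write $G^{i}[\gamma]$ for the product $G$ with $G_i$ replaced by $\gamma$.

By the product rule, the range of the derivative of this immersion lies in the range of the linear map
$$\mathbb R\times\mathcal C_1\times\dots\times\mathcal C_d\times\mathcal C_0\ni(c,\gamma_1,\dots,\gamma_d,U)\longmapsto cG+\sum_iG^{i}[\gamma_i]+UG. \tag{A.3}$$
Both domains have dimension $1+d(3^{D-1}-1)+\dim\mathcal C_0$. Hence (A.3) is injective.

With new variables $\gamma_i,\xi_i,\zeta_i\in\mathcal C_i$, put $\sigma=(\hat\sigma,\gamma)$, $u=(\hat u,\xi,\zeta)$ and $u_0=(\hat u_0,0,0)$. Define
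$$W_i(\sigma,u)=\widehat W_i(\hat\sigma,\hat u)\otimes G_i+\widehat W_i(\hat\sigma,0)\otimes\gamma_i+I\otimes\xi_i+K\otimes\zeta_i .$$
There are $2d+3d(3^{D-1}-1)=d(3^D-1)$ variables. The product vanishes for $u=0$, and $\Phi_0=\widehat\Phi_0\otimes G$.

Write $U\in\mathcal U$ as $U_1\otimes I+U_2$ with $U_1\in\widehat{\mathcal U}$ and $U_2\in\widehat{\mathcal U}\otimes\mathcal C_0$. Let $\eta$ denote the variation of $(\hat\sigma,\hat u,\varepsilon)$. Then $\Phi'(\dot\sigma,\dot u,\dot\varepsilon)+U\Phi_0$ equals
$$\big(\widehat\Phi'(\eta)+U_1\widehat\Phi_0\big)\otimes G+U_2\Phi_0+\sum_i\Big(M_i\otimes G^{i}[\dot\gamma_i]+A_iB_i\otimes G^{i}[\dot\xi_i]+A_iKB_i\otimes G^{i}[\dot\zeta_i]\Big),$$
where $M_i=\widehat\Phi_0-A_i(\alpha_i^0I+\beta_i^0K)B_i$.

Suppose that this expression is zero. By injectivity of (A.3), the first term, the second term and each of the $d$ summands vanish separately.

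The matrices $M_i$, $A_iB_i$ and $A_iKB_i$ are linearly independent. Indeed, $M_i$ has at least two nonzero diagonal entries, $A_iB_i$ has exactly one, and $A_iKB_i$ is nonzero with zero diagonal. Hence $\dot\gamma_i=\dot\xi_i=\dot\zeta_i=0$.

Right multiplication by $\widehat\Phi_0$ is injective on $\widehat{\mathcal U}$ by Section A.1, and right multiplication by $G$ is injective on $\mathcal C_0$. Hence $U_2=0$.

Finally, Section A.1 applied to the first term gives $U_1\in\mathbb RI$, and also $\eta=0$ if $U=0$. This proves both assertions. ∎
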